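# Loss of Finite Dimensionality in Composite and Mixed $l_1/\mathcal H_\infty$ Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add the $\mathcal H_\infty$-norm of the closed loop to a composite measure of its $l_1$-norm, its squared $\mathcal H_2$-norm, and the peaks of its step and pulse responses. The setting is the discrete-time, single-input single-output (SISO), one-block problem, with no interpolation points on the unit circle and a positive $l_1$ weight. If the $\mathcal H_\infty$ weight is smaller than the $l_1$ weight, every optimal closed loop has a finite impulse response of a priori bounded length. This threshold is sharp. With at least two interpolation conditions, for almost all interpolation data and all sufficiently large $\mathcal H_\infty$ weights, every optimal closed loop attains its $\mathcal H_\infty$-norm at uncountably many frequencies and is not exponentially stable. Hence no controller of finite order is optimal. The same holds for the mixed $l_1/\mathcal H_\infty$ problem on an interval of constraint levels. When the $\mathcal H_2$ weight is positive, these impulse responses have a finite second moment and an infinite higher moment, so finite impulse response designs converge polynomially but not superpolynomially.

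**Key Words.** Duality theory, $l_1$-optimization, $\mathcal H_\infty$-control, multiobjective control, controller order.

## 1. Introduction

Consider a discrete-time plant in feedback with a stabilizing controller, and let $\phi$ be the closed-loop map from a scalar disturbance to a scalar regulated output. Weighing several measures of $\phi$ against one another leads to a convex problem in infinitely many variables. A basic question is whether a controller of finite order solves it.

For time-domain measures, the answer is often positive. In Ref. 1, the one-block $l_1$ problem is reduced to a finite linear program. In Ref. 2, the solution is shown to remain a finite impulse response (FIR) under an $\mathcal H_2$ constraint. In Ref. 3, Salapaka, Voulgaris, and Dahleh prove the FIR property, with an a priori bound on the length, for the composite measure

$$f_0(\phi):=c_1\|\phi\|_1+c_2\|\phi\|_2^2+c_3\|\phi*w_1\|_\infty+c_4\|\phi\|_\infty ,$$

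where $w_1$ is the unit step. They ask more broadly which mixed objective problems are finite dimensional.

The principal measure missing from $f_0$ is the $\mathcal H_\infty$-norm. Approximation schemes for mixed $l_1/\mathcal H_\infty$ control are given in Refs. 4 and 5, and for constraints at finitely many frequencies in Ref. 6. In Ref. 5, an optimal solution is shown to exist in $l_1$ and to be a limit of rational ones. To our knowledge, it has not been settled whether the optimum is itself rational.

The closest result is due to Megretski (Ref. 7), who showed that the mixed $\mathcal H_2/\mathcal H_\infty$ optimum is irrational when the constraint is active; see also Ref. 8. An $l_1$ term changes the situation. Without it, the Fourier coefficients of the multiplier of the $\mathcal H_\infty$-norm tend to zero, so the multiplier has no atoms. With it, atoms can occur, and the optimum can be FIR although the constraint is active.

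In this paper, we minimize $f_0(\phi)+c_5\|\hat\phi\|_{\mathcal H_\infty}$, and also $f_0$ under an $\mathcal H_\infty$ constraint. All norms are imposed on the same SISO map, $c_1>0$, and no interpolation point lies on the unit circle. The results are as follows.

(i) If $c_5<c_1$, every solution is FIR with an a priori bound on its length (Theorem 3.2). For any weights with $c_5>c_1$, there is an open set of interpolation data for which no solution is exponentially stable (Theorem 4.2).

(ii) With two or more interpolation conditions, and for almost all data, no solution is exponentially stable once $c_5$ is large. The same holds when the constraint level is above, and close to, its least feasible value (Theorem 4.1). This includes the mixed $l_1/\mathcal H_\infty$ problem for the sensitivity of the plant $\lambda/(1-a\lambda)$, for every $|a|>1$.

(iii) Every solution satisfies $\sum k^2|\phi(k)|<\infty$. If $c_2>0$, the solution is either exponentially stable or has an infinite moment of some order (Theorems 6.1 and 6.2). In the second case, FIR designs cannot converge superpolynomially (Theorem 6.3).

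The duality framework, and the truncation argument behind the first half of (i), come from Ref. 3. The negative results rest on separating the atoms of the multiplier from its continuous part. One step, which passes from Fourier coefficients of constant modulus to periodic ones, follows the idea of Helson's theorem on idempotent measures (Ref. 9).

Section 2 states the problems. Section 3 describes the structure of their solutions, and Section 4 proves the loss of finite dimensionality. An example is solved in Section 5, and decay rates are studied in Section 6. Section 7 concludes.

**1.1. Notation.** Elements of $l_1$ are real sequences, $\hat x(\lambda):=\sum_{k\ge0}x(k)\lambda^k$, and $\mathbb T$ is the unit circle. The sequence $x_{\ge T}$ is $x$ with its first $T$ terms set to zero. We call $x$

- *exponentially stable* if $\limsup|x(k)|^{1/k}<1$;
- *all-pass* if $\hat x$ is a constant times a finite Blaschke product;
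- a *monomial* if it has exactly one nonzero term;
- *negligible* if $\mathcal M(|x|)=0$, where $\mathcal M(x):=\lim_N N^{-1}\sum_{k<N}x(k)$.

The coefficients of a measure $M$ on $\mathbb T$ are the numbers $\int\zeta^k\,dM$. We use three classical facts; see Ref. 10 for the first two and Ref. 11 for the third.

(F1) The coefficients of a measure without atoms are negligible (Wiener). Those of a discrete measure are almost periodic.

(F2) A negligible almost periodic sequence is identically zero. An almost periodic sequence with finitely many values is periodic.

(F3) If $p(k)=\sum_jC_j\omega_j^k$ is a finite sum with $\omega_j\neq0$, there is an $N$ such that, on each residue class modulo $N$, $p$ vanishes identically or has finitely many zeros (Skolem–Mahler–Lech).

## 2. Problem Formulation

The plant has finite order. By the Youla parametrization, the achievable closed loops are $\phi=h-u*q$ with $q\in l_1$, where $\hat h$ and $\hat u$ are stable and rational. A stabilizing controller of finite order always produces an exponentially stable $\phi$.

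**Assumption A1.** The function $\hat u$ has no zeros on $\mathbb T$. It has $n\ge1$ zeros in the open unit disc, counted with multiplicity.

Complex and repeated zeros are allowed. Let $Z$ be the monic polynomial with these zeros, and let $a_k\in\mathbb R^n$ be the coefficient vector of the remainder of $\lambda^k$ modulo $Z$. Put $A\phi:=\sum_k\phi(k)a_k$ and $b:=Ah$. The set of achievable maps is (Ref. 12)

$$\Phi=\{\phi\in l_1:A\phi=b\}.$$

We assume $b\ne0$. The sequence $\eta(k):=|a_k|_1$ decays exponentially, because $a_{k+1}$ is obtained from $a_k$ by the companion matrix of $Z$. If $v=A^*y$, then $y=(v(0),\dots,v(n-1))$, so

$$|v(k)|\le\eta(k)\|v\|_\infty. \tag{1}$$

Fix $c_1>0$ and $c_2,c_3,c_4,c_5\ge0$. We study the weighted problem

$$\nu:=\inf_{\phi\in\Phi}f(\phi),\qquad f(\phi):=f_0(\phi)+c_5\|\hat\phi\|_{\mathcal H_\infty}, \tag{2}$$

and the constrained problem

$$\inf\{f_0(\phi):\phi\in\Phi,\ \|\hat\phi\|_{\mathcal H_\infty}\le\gamma\}. \tag{3}$$

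For $c_2=c_3=c_4=0$, Problem (3) is the mixed $l_1/\mathcal H_\infty$ problem.

**2.1. Relation to the $\mathcal H_\infty$ Problem.** By Nevanlinna–Pick theory (Ref. 13), the $\mathcal H_\infty$-norm has a unique minimizer $\phi_*$ over $\Phi$. It is all-pass of degree at most $n-1$, and it is the only all-pass element of $\Phi$ of degree at most $n-1$. We write $\gamma_*:=\|\hat\phi_*\|_{\mathcal H_\infty}>0$. This is the least feasible level in (3).

## 3. Existence and Properties of the Optimal Solution

### 3.1. Existence of a Solution

**Lemma 3.1.** Problem (2) has a solution, and so does Problem (3) for $\gamma\ge\gamma_*$. The solutions are unique if $c_2>0$. For $\gamma>\gamma_*$, there is a $c_5\ge0$ such that every solution of (3) solves (2).

**Proof.** A minimizing sequence is bounded in $l_1$, so a subsequence converges coordinatewise. Under bounded coordinatewise convergence, $A$ is continuous and each term of $f$ is lower semicontinuous. For the last term, note that it is the supremum of $|\hat\phi(\lambda)|$ over $|\lambda|<1$. This gives existence. Strict convexity gives uniqueness. The last claim is Lagrange duality, with $\phi_*$ as a Slater point (Ref. 14). □

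### 3.2. Structure of Optimal Solutions

Throughout this subsection, $\phi$ solves (2), and

$$F:=\hat\phi/\|\hat\phi\|_{\mathcal H_\infty},\qquad E:=\{\zeta\in\mathbb T:|F(\zeta)|=1\}.$$

We call $E$ the *peak set* of $\phi$.

**Lemma 3.2.** There is a $v=A^*y$ such that $\phi$ minimizes $f(\psi)-\langle\psi,v\rangle$ over $\psi\in l_1$, and

$$\|v\|_\infty\le\alpha:=c_1+c_3+c_4+c_5+2(c_2/c_1)f(h).$$

Moreover,

$$v(k)=c_1s(k)+2c_2\phi(k)+r(k)+m(k),\qquad k\ge0, \tag{4}$$

where the real sequences $s,r,m$ have the following properties.

(a) $|s(k)|\le1$ and $s(k)\phi(k)=|\phi(k)|$.

(b) $r(k)\to0$, and $\sum_{k\ge T}\phi(k)r(k)\ge0$ for every $T$.

(c) $m$ is the coefficient sequence of $M=\bar F\rho+g_\infty\delta_1$. Here $\rho$ is a positive measure on $E$ of mass $c_5$, invariant under conjugation, $\delta_1$ is the unit mass at $1$, and $g_\infty\hat\phi(1)\ge0$.

If $c_3=c_4=0$, then $r=0$ and $g_\infty=0$.

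**Proof.** The function $f$ is convex and continuous on $l_1$. Hence some subgradient $v$ at $\phi$ annihilates $\ker A$, and $v$ is a sum of subgradients of the five terms (Ref. 14). The first two terms give $c_1s$ and $2c_2\phi$.

The pulse term factors through the space of sequences tending to zero. It gives $e\in l_1$ with $\|e\|_1\le c_4$ and $e(k)\phi(k)\ge0$.

The step response $S:=\phi*w_1$ is continuous on $\{0,1,\dots,\infty\}$, with $S(\infty)=\hat\phi(1)$. The step term therefore gives numbers $g(t)$, $0\le t\le\infty$, with

$$\sum_t|g(t)|=c_3,\qquad g(t)S(t)=|g(t)|\,\|S\|_\infty .$$

Put $g_\infty:=g(\infty)$ and $r(k):=e(k)+\sum_{k\le t<\infty}g(t)$. With $S(-1):=0$,

$$\sum_{k\ge T}\phi(k)r(k)\ge\sum_{T\le t<\infty}g(t)\,[S(t)-S(T-1)]\ge0 .$$

The last term factors through $C(\mathbb T)$. It gives the functional $\psi\mapsto\operatorname{Re}\int\hat\psi\bar F\,d\rho$, with $\rho\ge0$ of mass $c_5$ on $E$. Averaging $\rho$ with its conjugate preserves this functional and makes the integral real.

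The bound on $v$ follows from these descriptions and from $\|\phi\|_\infty\le f(h)/c_1$. □

In particular, $\hat\phi M$ is a positive measure, and

$$\sum_k\phi(k)m(k)=\int\hat\phi\,dM\ge c_5\|\hat\phi\|_{\mathcal H_\infty}. \tag{5}$$

Write $m=m_d+m_c$, according to the discrete and continuous parts of $M$. The continuous part is $\bar F\rho_c$, where $\rho_c$ is the continuous part of $\rho$.

**Lemma 3.3.** We have $|m_d(k)|\le c_1$ for all $k$. Also, for every $T\ge0$,

$$\sum_{k\ge T}\phi(k)\,[v(k)-m_c(k)]\ge2c_2\sum_{k\ge T}\phi(k)^2. \tag{6}$$

**Proof.** By (1), (4), and (F1),

$$c_1s+m_d\ \text{ is negligible.} \tag{7}$$

Thus the almost periodic sequence $\max(|m_d|-c_1,0)$ is negligible, and it vanishes by (F2). Now multiply (4) by $\phi(k)$ and sum over $k\ge T$. Since $c_1|\phi|+\phi m_d\ge0$, property (b) gives (6). □

**Lemma 3.4.** An all-pass solution of (2) is a monomial, or has a nonreal pole whose argument is a rational multiple of $\pi$.

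**Proof.** Suppose that neither alternative holds. Let $R>1$ be the least modulus of a pole of $\hat\phi$, and let $l$ be the highest order of a pole of that modulus. Let $R\omega_j$ be the poles of modulus $R$ and order $l$. Then

$$\phi(k)=k^{l-1}R^{-k}\,[p(k)+o(1)],\qquad p(k)=\sum_jC_j\omega_j^{-k},$$

where $p$ is real and not identically zero.

Let $C_\pm$ be the coefficient belonging to $\omega_j=\pm1$, or zero if there is none. If $C_\pm\neq0$, it has the sign of $\hat\phi(\pm x)$ as $x\uparrow R$. This is the sign of $\hat\phi(\pm1)$, because an all-pass function has no zeros in $|\lambda|\ge1$. Since $\hat\phi M\ge0$, we get

$$C_\pm M(\{\pm1\})\ge0. \tag{8}$$

By Lemma 3.2(a), $s(k)p(k)=|p(k)|+o(1)$. Together with (7) and (F2), this gives

$$m_d(k)p(k)=-c_1|p(k)|\qquad\text{for all }k. \tag{9}$$

Choose an even $N$ as in (F3). On a residue class where $p\not\equiv0$, equation (9) gives $|m_d|=c_1$ with finitely many exceptions. By (F2), there are no exceptions, and $m_d$ is periodic on the class. After replacing $N$ by a multiple, we may therefore assume that on every class either $p\equiv0$ or $m_d$ is constant.

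On each class, the mean of $m_dp$ is then the product of the means of $m_d$ and $p$. The only roots of unity among the $\omega_j$ are $\pm1$, so the mean of $p$ on the class of $k$ is $C_++(-1)^kC_-$. Averaging over the classes and using (8), we obtain

$$\mathcal M(m_dp)=C_+M(\{1\})+C_-M(\{-1\})\ge0 .$$

But (9) gives $\mathcal M(m_dp)=-c_1\mathcal M(|p|)<0$, a contradiction. □

**Definition 3.1.** A closed loop is *irregular* if its peak set is uncountable and is not all of $\mathbb T$.

**Theorem 3.1.** Let $\phi$ solve (2). Exactly one of the following holds.

(a) The peak set is finite or countable. In this case,

$$c_5\|\hat\phi\|_{\mathcal H_\infty}\le c_1\|\phi\|_1,\qquad 2c_2\|\phi_{\ge T}\|_2\le\|v_{\ge T}\|_2\quad\text{for all }T. \tag{10}$$

If, in addition, $E$ is finite and $c_5>c_1$, then $\pi$ and the peak frequencies in $(0,\pi)$ are linearly dependent over $\mathbb Q$.

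(b) $\phi$ is all-pass, and is of the kind described in Lemma 3.4.

(c) $\phi$ is irregular. In this case it is not exponentially stable, and no controller of finite order achieves it.

**Proof.** If $E$ is finite or countable, then $m_c=0$. The first inequality in (10) follows from (5) and Lemma 3.3. The second follows from (6) and the Cauchy–Schwarz inequality.

Suppose that $E$ is finite, and that $\pi$ and the peak frequencies $\theta_j\in(0,\pi)$ are independent. By Kronecker's theorem, the vectors $(e^{ik\theta_j})_j$ are dense in the torus, both for even $k$ and for odd $k$. The contributions of all atoms of $M$ can thus be aligned to any accuracy. Hence $\sup_k|m(k)|=\|M\|$, and $\|M\|\ge c_5$ by (5). Lemma 3.3 gives $c_5\le c_1$.

If $E=\mathbb T$, then $F$ is an inner function continuous on the closed disc, hence a finite Blaschke product.

Finally, if $\phi$ is exponentially stable, then $1-|F(e^{i\theta})|^2$ is real analytic. Its zero set is therefore finite or the whole circle. □

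Thus, when $c_5>c_1$, a finite-order optimum requires an arithmetic relation among its peak frequencies or in its pole arguments, unless it is a monomial.

### 3.3. A Priori Bound below the Threshold

**Theorem 3.2.** Let $c_5<c_1$, and choose $L$ such that $\alpha\eta(k)<c_1-c_5$ for all $k\ge L$. Then every solution of (2) vanishes for $k\ge L$.

**Proof.** Let $\psi:=\phi-\phi_{\ge L}$. Truncation does not increase the $\mathcal H_2$, step, or pulse terms. It increases the $\mathcal H_\infty$-norm by at most $\|\phi_{\ge L}\|_1$. By Lemma 3.2,

$$(c_1-c_5)\|\phi_{\ge L}\|_1\le f(\phi)-f(\psi)\le\langle\phi_{\ge L},v\rangle .$$

By (1), this forces $\phi_{\ge L}=0$. □

## 4. Loss of Finite Dimensionality

We now show that irregular solutions are typical near the $\mathcal H_\infty$-optimal end of the tradeoff. The hypothesis concerns only the solution of the standard $\mathcal H_\infty$ problem.

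**Assumption A2.** The closed loop $\phi_*$ is not a monomial, and no nonreal pole of $\hat\phi_*$ has an argument that is a rational multiple of $\pi$.

**Lemma 4.1.** Fix $u$ with $n\ge2$. Then Assumption A2 holds for Lebesgue almost every $b\in\mathbb R^n$.

**Proof.** An all-pass function of degree $d$ has the form $t\,D(\lambda)/[\lambda^dD(1/\lambda)]$, where $t\in\mathbb R$ and $D$ is a real monic polynomial of degree $d$ with zeros in the open disc. Its data vector $b$ depends smoothly on these $d+1$ parameters. The degrees $d<n-1$ thus account for a null set of data.

For $d=n-1\ge1$, Assumption A2 fails only if $D=\lambda^d$, or if $D$ has a factor $\lambda^2-2a\lambda\cos\theta+a^2$ with $\theta\in\pi\mathbb Q$. These parameters form a null subset of $\mathbb R^n$. Its image under a smooth map into $\mathbb R^n$ is null. □

**Theorem 4.1.** Let Assumptions A1 and A2 hold, and fix $c_1>0$ and $c_2,c_3,c_4\ge0$. There is a $\gamma_1>\gamma_*$ such that:

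(a) for $\gamma_*<\gamma<\gamma_1$, every solution of (3) is irregular;

(b) for $c_5>f_0(\phi_*)/(\gamma_1-\gamma_*)$, every solution of (2) is irregular.

In both cases, no controller of finite order is optimal.

**Proof.** By Lemma 3.4, $\phi_*$ does not solve (2) for any $c_5$.

Suppose that (a) fails for every $\gamma_1$. Then there are levels $\gamma^j>\gamma_*$ tending to $\gamma_*$, and corresponding solutions $\phi_j$ of (3) that are not irregular. By Lemma 3.1, $\phi_j$ solves (2) for some weight $c_5^j$.

We first show that $\phi_j\to\phi_*$ in $l_1$. Since $f_0(\phi_j)\le f_0(\phi_*)$, the sequence is bounded. Every coordinatewise limit point is achievable and has $\mathcal H_\infty$-norm at most $\gamma_*$, so it equals $\phi_*$. Each term of $f_0$ is lower semicontinuous, and $f_0(\phi_j)\le f_0(\phi_*)$, so $\|\phi_j\|_1\to\|\phi_*\|_1$. Coordinatewise convergence and convergence of the norms imply convergence in $l_1$.

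If a subsequence of $c_5^j$ had a finite limit, then $\phi_*$ would solve (2) for the limiting weight. Hence $c_5^j\to\infty$. The first inequality in (10) now excludes case (a) of Theorem 3.1 for large $j$.

Thus $\phi_j$ is all-pass for large $j$. Since $\hat\phi_j\to\hat\phi_*$ uniformly on $\mathbb T$, Rouché's theorem shows that the two functions eventually have the same degree, which is at most $n-1$. By Section 2.1, $\phi_j=\phi_*$. This is impossible, because $\phi_j$ solves (2). Part (a) follows.

For (b), let $\phi$ solve (2), and put $\gamma:=\|\hat\phi\|_{\mathcal H_\infty}$. Then $\phi$ solves (3) at this level. We have $\gamma>\gamma_*$, since $\phi\ne\phi_*$. Also, $f(\phi)\le f(\phi_*)$ gives $c_5(\gamma-\gamma_*)\le f_0(\phi_*)$. Hence $\gamma<\gamma_1$, and (a) applies. □

For instance, let $\phi$ be the sensitivity of the plant $\lambda/(1-a\lambda)$, with $|a|>1$. The interpolation conditions are $\hat\phi(0)=1$ and $\hat\phi(1/a)=0$. Then $\hat\phi_*=(1-a\lambda)/(1-\lambda/a)$, so Assumption A2 holds. Theorem 4.1 therefore applies to all these first-order plants.

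The next result shows that the threshold of Theorem 3.2 is sharp, whatever the other weights may be. Let $\delta$ denote the unit pulse.

**Theorem 4.2.** Let $c_5>c_1$, and let $u$ satisfy Assumption A1 with $n\ge2$ and $\hat u(0)=0$. There is an $\epsilon>0$ with the following property. If $\|h-\delta\|_1<\epsilon$ and no multiple of $\delta$ is achievable, then every solution of (2) is irregular. The corresponding data $b$ form a nonempty open set.

**Proof.** Every achievable $\phi$ has $\phi(0)=h(0)$. Each term of $f(\phi)$ is at least the corresponding term of $f(h(0)\delta)$. Hence a solution satisfies

$$c_1\|\phi_{\ge1}\|_1\le f(h)-f(h(0)\delta)=O(\epsilon).$$

For small $\epsilon$, this gives

$$\|\phi_{\ge1}\|_1<\min(1,\ c_5/c_1-1)\,|h(0)| .$$

It follows that $c_1\|\phi\|_1<c_5|h(0)|\le c_5\|\hat\phi\|_{\mathcal H_\infty}$, which excludes case (a) of Theorem 3.1. It also follows that $\hat\phi$ has no zeros in the disc. In case (b), $\hat\phi$ would thus be constant, contrary to hypothesis.

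Finally, $A$ is onto, so the data in question form a nonempty open subset of $\mathbb R^n$ with one line removed. □

## 5. Example

In this example the transition can be located exactly. Let

$$\hat h=3+8\lambda,\qquad\hat u=\lambda^2,\qquad c_1=1,\qquad c_2\ge0,\qquad c_3=c_4=0 .$$

The constraints are $\phi(0)=3$ and $\phi(1)=8$, and $v(k)=0$ for $k\ge2$. We have

$$\hat\phi_*=9\,\frac{1+3\lambda}{3+\lambda},\qquad\gamma_*=\|\phi_*\|_2=9,\qquad\|\phi_*\|_1=15 .$$

For an achievable $\phi$, put $\tau:=\|\phi_{\ge2}\|_1$.

No solution of (2) is all-pass. Such a solution would have $\|\phi\|_2=\|\hat\phi\|_{\mathcal H_\infty}\ge9$, so $f(\phi)\le f(\phi_*)$ would give $\tau\le4$. Then $|\hat\phi-8\lambda|\le7$ on $\mathbb T$, so $\hat\phi$ would have degree one. It would equal $\hat\phi_*$, contrary to Lemma 3.4.

Suppose next that a solution has a finite or countable peak set. Then $|m|\le1$, and (4) gives $\phi(k)m(k)\le-|\phi(k)|$ for $k\ge2$. By (5),

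$$c_5\|\hat\phi\|_{\mathcal H_\infty}\le11-\tau\le\hat\phi(1)\le\|\hat\phi\|_{\mathcal H_\infty}. \tag{11}$$

Hence $c_5\le1$. We conclude that *every solution of (2) is FIR if $c_5<1$, and every solution is irregular if $c_5>1$.*

Now take $c_2=0$, and consider the mixed $l_1/\mathcal H_\infty$ problem (3). Feasibility requires $\tau\ge11-\gamma$. For $0\le t\le6/5$, the squared modulus of $3+8\lambda-t\lambda^2$ on $\mathbb T$ is a nondecreasing function of $\cos\theta$. Indeed, its derivative with respect to $\cos\theta$ is $48-16t-24t\cos\theta\ge0$. Therefore

$$\hat\phi=3+8\lambda-(11-\gamma)\lambda^2$$

is optimal for $49/5\le\gamma\le11$.

Let $9<\gamma<49/5$, and suppose that a solution is not irregular. It solves (2) for some $c_5$, so it satisfies (11). Since $\tau>0$, equation (4) gives $|m(k)|=1$ for some $k\ge2$, so $c_5\ge1$. Thus equality holds throughout (11). This means that $\phi(k)\le0$ for $k\ge2$, and that $\hat\phi(1)=\|\hat\phi\|_{\mathcal H_\infty}$. In particular,

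$$\sum_k\phi(k)\,\big[1-\cos\big((k-4/7)\theta\big)\big]=\hat\phi(1)-\operatorname{Re}\big[e^{-4i\theta/7}\hat\phi(e^{i\theta})\big]\ge0 .$$

Dividing by $\theta^2/2$ and applying Fatou's lemma as $\theta\to0$, we get

$$(10/7)^2\,\tau\le3(4/7)^2+8(3/7)^2 .$$

So $\tau\le6/5$, which contradicts $\tau\ge11-\gamma$.

Hence *a finite-order controller solves this mixed $l_1/\mathcal H_\infty$ problem if and only if $\gamma=9$ or $\gamma\ge49/5$.*

## 6. Decay of the Optimal Solution

An irregular solution does not decay exponentially. In this section, we show that it has a finite second moment and that, for $c_2>0$, it does not decay faster than every power of $k$.

**Theorem 6.1.** Every solution of (2) satisfies

$$\sum_kk^2|\phi(k)|\le\frac{\alpha f(h)}{c_1^2}\,\max_kk^2\eta(k).$$

**Proof.** For $t>0$, let $\psi(k):=e^{-tk^2}\phi(k)$. Then $\hat\psi$ is a Gaussian average of rotations of $\hat\phi$. Also, $\psi$ is a countable convex combination of truncations of $\phi$. So no term of $f$ increases in passing from $\phi$ to $\psi$. By Lemma 3.2,

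$$c_1\sum_k(1-e^{-tk^2})|\phi(k)|\le f(\phi)-f(\psi)\le t\sum_kk^2|\phi(k)v(k)| .$$

Divide by $t$ and let $t\to0$. The claim follows from (1) and $\|\phi\|_1\le f(h)/c_1$. □

**Theorem 6.2.** Let $c_2>0$. If the solution of (2) satisfies $\sum_kk^l|\phi(k)|<\infty$ for every $l$, then it is exponentially stable.

**Proof.** We may assume that $F$ is not constant. By hypothesis, $F$ is smooth on the closed disc. Put $\gamma:=\|\hat\phi\|_{\mathcal H_\infty}$ and $K:=\max|F'|$. The letter $C$ denotes constants independent of $j$ and $\zeta$.

The measure $\rho_c$ is carried by the set $E'$ of accumulation points of $E$. At these points, the restriction of $1-|F|^2$ to $\mathbb T$ vanishes to infinite order. We encode this flatness by a moment sequence and compare it with the sign information in (6).

*Step 1. Moments at a flat peak.* For $\zeta\in E'$ and $\operatorname{Re}\xi>0$, define

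$$\lambda(\xi):=\frac{\xi-1}{\xi+1},\qquad F_\zeta(\xi):=\overline{F(\zeta)}\,F(\zeta\lambda(\xi)),\qquad G_\zeta:=\frac{1-F_\zeta}{1+F_\zeta}.$$

Then $\operatorname{Re}G_\zeta>0$ and $|1-F_\zeta(\xi)|\le2K/|\xi+1|$. Hence $\limsup\xi|G_\zeta(\xi)|\le K$ as $\xi\to+\infty$. By Nevanlinna's representation theorem (Ref. 15),

$$G_\zeta(\xi)=\int_{\mathbb R}\frac{d\sigma_\zeta(x)}{\xi-ix},$$

with a positive measure $\sigma_\zeta$ of mass at most $K$. These measures depend continuously on $\zeta$ in the vague topology, so we may define $\sigma:=\int\sigma_\zeta\,d\rho_c(\zeta)$.

For $|x|>2K$, we have $|1+F_\zeta(ix)|>1$. By Stieltjes inversion, $\sigma_\zeta$ has there the density

$$\frac{1-|F_\zeta(ix)|^2}{\pi\,|1+F_\zeta(ix)|^2}.$$

By flatness, this is $O(|x|^{-l})$ for every $l$, uniformly in $\zeta$. Thus all moments of $\sigma_\zeta$ and of $\sigma$ are finite.

Put $\mu_j(\zeta):=\int(ix)^j\,d\sigma_\zeta$. As $\xi\to+\infty$, we have the asymptotic expansions

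$$G_\zeta\sim\sum_{j\ge0}\mu_j\,\xi^{-j-1},\qquad\frac{1-F_\zeta}{2}=\frac{G_\zeta}{1+G_\zeta}\sim\sum_{j\ge0}\kappa_j\,\xi^{-j-1},$$

where

$$\kappa_j=\sum_{l=0}^{j}(-1)^l\sum_{j_0+\dots+j_l=j-l}\mu_{j_0}\cdots\mu_{j_l}. \tag{12}$$

The inner sum has $\binom jl$ terms. By Hölder's inequality, each has modulus at most $K^l\int|x|^{j-l}d\sigma_\zeta$. Therefore

$$|\kappa_j-\mu_j|\le\int\big[(|x|+K)^j-|x|^j\big]\,d\sigma_\zeta. \tag{13}$$

Let $Q_j:=\int\kappa_j(\zeta)\,d\rho_c(\zeta)$.

*Step 2. Signs from optimality.* Define $\beta_j(k)$ by

$$\Big(\frac{1+t}{1-t}\Big)^k=\sum_{j\ge0}\beta_j(k)\,t^j .$$

For $j\ge1$, $\beta_j(k)$ vanishes at $k=0$, is nondecreasing in $k$, and is $O(k^j)$.

We have $\lambda(\xi)=(1+t)/(1-t)$ with $t=-1/\xi$, and

$$\gamma(1-F_\zeta)=\sum_k\phi(k)\overline{F(\zeta)}\zeta^k(1-\lambda^k).$$

All moments of $\phi$ are finite, so this series can be differentiated termwise in $t\in[-1,0]$. Comparing Taylor coefficients at $t=0$ and integrating against $\rho_c$, we obtain

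$$2\gamma(-1)^jQ_j=\sum_k\phi(k)m_c(k)\beta_{j+1}(k).$$

In particular, $Q_j$ is real.

Put $V_j:=\sum_k\phi(k)v(k)\beta_{j+1}(k)$. Since $v$ decays exponentially, $\sum_j|V_j|t^{j+1}$ converges for small $t>0$. Hence $|V_j|\le C^{j+1}$. Summation by parts in (6), with the nondecreasing weight $\beta_{j+1}$, gives

$$U_j:=V_j-2\gamma(-1)^jQ_j\ \ge\ 2c_2\sum_k\phi(k)^2\beta_{j+1}(k)\ \ge\ 0. \tag{14}$$

*Step 3. Exponential tails of $\sigma$.* Let $j$ be a positive multiple of $4$. Then $\mu_j=\int|x|^jd\sigma_\zeta$, so (13) and (14) give

$$\int\big[2|x|^j-(|x|+K)^j\big]\,d\sigma\le Q_j\le C^{j+1}.$$

By considering separately $|x|\ge3Kj$ and $|x|<3Kj$, we see that

$$(|x|+K)^j\le\tfrac32|x|^j+(4Kj)^j .$$

Hence $\int|x|^jd\sigma\le(Cj)^j$. The sum of $y^j/j!$ over the nonnegative multiples $j$ of $4$ equals $(\cosh y+\cos y)/2$. It follows that, for some $\epsilon>0$,

$$\int I(\zeta)\,d\rho_c(\zeta)<\infty,\qquad I(\zeta):=\int e^{\epsilon|x|}\,d\sigma_\zeta(x).$$

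*Step 4. Borel transform.* When $I(\zeta)<\infty$, the function $\chi_\zeta(z):=\int e^{ixz}d\sigma_\zeta(x)$ is analytic in the strip $|\operatorname{Im}z|<\epsilon$. Its derivatives at $0$ are the $\mu_j$. Define

$$H_\zeta(z):=\sum_{l\ge0}(-z)^l\int_{\Delta_l}\chi_\zeta(t_0z)\cdots\chi_\zeta(t_lz)\,dt,$$

where $\Delta_l$ is the simplex $t_0,\dots,t_l\ge0$, $t_0+\dots+t_l=1$, with total measure $1/l!$.

For $0\le t\le1$ and $z$ in the strip, Hölder's inequality gives $|\chi_\zeta(tz)|\le I(\zeta)^tK^{1-t}$. Thus $H_\zeta$ is analytic in the strip, and

$$|H_\zeta(z)|\le I(\zeta)\,e^{K|z|}.$$

Dirichlet's formula

$$\int_{\Delta_l}t_0^{j_0}\cdots t_l^{j_l}\,dt=\frac{j_0!\cdots j_l!}{(l+j_0+\dots+j_l)!}$$

and (12) show that $H_\zeta^{(j)}(0)=\kappa_j$. Hence $H:=\int H_\zeta\,d\rho_c$ is analytic in the strip, with $|H(z)|\le Ce^{K|z|}$ and $H^{(j)}(0)=Q_j$.

Near $z=0$, we now have

$$U(z):=\sum_j\frac{U_j}{j!}z^j=\sum_j\frac{V_j}{j!}z^j-2\gamma H(-z).$$

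The right side is analytic throughout the strip, and the series on the left has nonnegative coefficients. By Pringsheim's theorem, such a series with a finite radius of convergence is singular at the positive real point of its circle of convergence. So $U$ is entire, and $U(z)\le Ce^{Cz}$ for $z\ge0$.

Taking $z=j$ gives $U_j\le j!\,j^{-j}U(j)\le Ce^{Cj}$. By (14), for small $t>0$,

$$2c_2\sum_k\phi(k)^2\Big[\Big(\frac{1+t}{1-t}\Big)^k-1\Big]\le\sum_jU_jt^{j+1}<\infty .$$

Thus $\phi$ is exponentially stable. □

We finish with the consequence for finite-order design. Fix $R>1$. Let $\nu_N$ be the infimum of $f$ over the achievable closed loops that are rational of degree at most $N$ and have no poles in $|\lambda|<R$. This class contains all achievable FIR closed loops of length $N$.

**Theorem 6.3.** We have $\nu_N-\nu=o(N^{-2})$. If $c_2>0$ and the solution of (2) is irregular, then there is an $a<\infty$ such that

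$$\nu_N-\nu\ge N^{-a}\qquad\text{for infinitely many }N .$$

**Proof.** Let $\phi$ solve (2), and let $N\ge n$. Truncate $\phi$ at time $N$, and add the vector $A\phi_{\ge N}$ to its first $n$ terms. The result is achievable and FIR of length $N$. Its $l_1$-distance from $\phi$ is at most $(1+\max_k\eta(k))\|\phi_{\ge N}\|_1$, which is $o(N^{-2})$ by Theorem 6.1. Since $f$ is Lipschitz on bounded sets, the first claim follows.

Suppose that the second claim fails. Then there are $\psi_N$ in the class defining $\nu_N$ such that $f(\psi_N)-\nu=O(N^{-a})$ for every $a$. By strong convexity,

$$c_2\|\psi_N-\phi\|_2^2\le f(\psi_N)-\nu. \tag{15}$$

Let $B_N$ be a Blaschke product with the same poles as $\hat\psi_N$, including those at infinity. The maximum principle gives $|\hat\psi_N|\le\|\hat\psi_N\|_{\mathcal H_\infty}|B_N|$ for $|\lambda|\ge1$, and the norms $\|\hat\psi_N\|_{\mathcal H_\infty}$ are bounded.

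Fix $1<R_1<R$. On $|\lambda|=R_1$, each factor of $B_N$ has modulus at most $D:=(R_1+1)/(1-R_1/R)$. Cauchy's estimate gives

$$|\psi_N(k)|\le C\,D^NR_1^{-k}.$$

Hence, for a fixed large integer $L$, the norm $\|(\psi_N)_{\ge LN}\|_2$ decays exponentially in $N$. By (15), $\|\phi_{\ge LN}\|_2=O(N^{-a})$ for every $a$, so all moments of $\phi$ are finite. Theorem 6.2 then makes $\phi$ exponentially stable, contrary to Theorem 3.1(c). □

## 7. Conclusions

For the SISO one-block problem, the finite-dimensional theory of the composite measure survives the addition of an $\mathcal H_\infty$ term whose weight is below that of the $l_1$-norm. No larger threshold works for all plants. With two or more interpolation conditions and almost all data, the Pareto-optimal closed loops near the $\mathcal H_\infty$ optimum, other than that optimum itself, are not exponentially stable. In particular, the mixed $l_1/\mathcal H_\infty$ problem need not have an optimal controller of finite order, even for a first-order plant. With a positive $\mathcal H_2$ weight, the error of FIR approximations to such a solution is $o(N^{-2})$ but does not decay faster than every power of $N$.

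We have not shown that almost every plant has irregular solutions for *every* $c_5>c_1$. That would require proving that the arithmetic relations in Theorem 3.1 occur only on a null set of data. It also remains open whether the lower bound of Theorem 6.3 holds for $c_2=0$, or for approximants whose poles may approach the unit circle.
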